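# The mean free path as the worst-case resolution of continuous density control of identical agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a finite swarm can be steered to a bounded desired density. Consider $N$ identical deterministic agents on the $d$-dimensional torus, initially at mutual distance at least $r$. Among closed loops that depend continuously on the initial positions, the best worst-case 1-Wasserstein error at a prescribed time is of order $\min\{1,\lambda\}$, where $\lambda=1/(Nr^{d-1})$ is the mean free path. For dilute swarms and $d\ge2$, this is much larger than the spacing $N^{-1/d}$. The lower bound is topological and allows unlimited sensing, memory and gain. Point agents with a clock and memory attain it with any sensing radius and under bounded perturbations. The lower bound also holds for Filippov solutions of bounded discontinuous feedback and, in the plane, for distinguishable agents that avoid collisions.

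## I. Introduction

Continuification control replaces a large system of agents by an equation for their density, designs a feedback for that equation, and converts it back into velocity inputs [2], [3]. Maffettone, di Bernardo and Porfiri [1] pose the problem of reaching a desired density from every initial configuration, in dimension up to three. They prove that their macroscopic closed loop tolerates limited sensing and perturbations. In their agent-based simulations a residual error remains, which they attribute to the finite size of the swarm. The approach relies on this error vanishing as $N$ grows, ideally at the rate $N^{-1/d}$.

Here we find the smallest error that can be guaranteed. Suppose that the agents are identical and deterministic, start at mutual distance at least $r$, and have trajectories that depend continuously on their initial positions. For every bounded desired density, we prove that

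$$
\inf_{\text{controller},\,T}\ \ \sup_{\text{initial positions}}\ \big(\text{1-Wasserstein error at time }T\big)\ \asymp\ \min\{1,\lambda\},\qquad \lambda:=\frac1{Nr^{d-1}}. \tag{1}
$$

The constants depend only on $d$ and on the bound on the density. The length $\lambda$ is, up to a constant, the mean free path in a gas of $N$ spheres of diameter $r$. On a ring, (1) gives the ideal rate $1/N$. For $d\ge2$, the error can be made to vanish if and only if $Nr^{d-1}\to\infty$. Starting near the target does not remove the obstruction, and the sensing radius does not enter (1).

For a control law with a mirror symmetry, a failure is easy to see: agents that start on the mirror stay on it. Collision-free saddle points are also known for particular gradient flows [4]. The lower bound in (1) shows that no continuous redesign avoids failure, and it identifies the scale at which failure occurs.

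The closest earlier result is due to Mérigot, Santambrogio and Sarrazin [5]. They show that one step of a Lloyd-type algorithm, started from $r$-separated points, has squared 2-Wasserstein error $O(\lambda)$. Our upper bound adapts their idea of moving points to barycenters. Our main contribution is the lower bound, which shows that their separation threshold is necessary for every continuous method that treats the points alike. Kalise, Moschen and Pavliotis [6] prove local stabilization of finite swarms down to the sampling error. Their agents have independent noise, so the obstruction does not apply to them. Limits of pointwise feedback for the continuum model are studied in [7].

Topological obstructions to exact stabilization are classical [8], but they do not bound the accuracy of an approximate deployment. We use a Borsuk–Ulam lemma from Gromov's work on waists [9], [10], whose relatives for unseparated points underlie equipartition theorems [11]. Applying such a lemma in many disjoint cells at once follows Gromov and Guth [12]. The new ingredient is a family of separated configurations that carries the obstruction and fits in a cube of optimal size.

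Sections II and III collect the tools and state the problem. Section IV proves the lower bound, and Section V attains it under limited sensing and perturbations. Section VI treats discontinuous feedback and distinguishable agents.

## II. Mathematical preliminaries

Let $\Omega=\mathbb R^d/\mathbb Z^d$ and $D=[-\frac12,\frac12]^d$. Distances are measured in the maximum norm $|\cdot|$, and cubes are axis-parallel. The open $\epsilon$-neighborhood of a set $A$ is $A^\epsilon$. Constants $C_d$ depend only on $d$.

**Definition 1 (Wasserstein distance [13]).** For probability measures on $\Omega$, $\mathcal W_1(\mu,\nu)$ is the least value of $\int|x-y|\,\mathrm d\pi$ over couplings $\pi$ of $\mu$ and $\nu$.

Every coupling moves mass at least $\mu(A)-\nu(A^\epsilon)$ by at least $\epsilon$. Hence

$$
\mathcal W_1(\mu,\nu)\ge\epsilon\,[\mu(A)-\nu(A^\epsilon)]. \tag{2}
$$

**Lemma 1 (Monotone transport [13], [14]).** Let $\rho_0$ be a compactly supported probability density on $\mathbb R^d$ and $\nu$ a probability measure on $D$. There is a convex $\varphi:\mathbb R^d\to\mathbb R$ with $\nabla\varphi\in D$ such that $\nabla\varphi$ pushes $\rho_0$ to $\nu$. The map $\nabla\varphi$ is unique $\rho_0$-almost everywhere.

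For a density and a probability measure on $\Omega$, existence and uniqueness hold among convex $\varphi$ with $\varphi(x)-\frac12\|x\|_2^2$ periodic. In that case $|\nabla\varphi(x)-x|\le\frac12$.

**Lemma 2 (Oscillation of a convex gradient).** Let $\varphi$ be convex with $|\nabla\varphi|\le2$ on $(-1,1)^d$. Let $Q_i\subset(-1,1)^d$ be disjoint open cubes of side $s$, and let $b_i$ be the mean of $\nabla\varphi$ on $Q_i$. Then

$$
\sum_i s^{-d}\int_{Q_i}|\nabla\varphi-b_i|\,\mathrm dx\le C_d\,s^{1-d}.
$$

*Proof.* By the Poincaré inequality for functions of bounded variation, the $i$-th term is at most $C_ds^{1-d}$ times the total variation of the Hessian of $\varphi$ on $Q_i$. The Hessian is a positive semidefinite matrix measure, so its total variation is controlled by its trace. Integrating along the $j$-th axis shows that $\partial_j^2\varphi$ has mass at most $2^{d+1}$ on $(-1,1)^d$. ∎

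Next, consider a forest of $m$ complete binary trees with $k=2^n$ leaves each. Let $V$ be the set of non-leaf nodes, each having a left and a right child. Assign an angle to every such node, and write $P=(\mathbb R/\mathbb Z)^V$.

Let $G$ be the group of automorphisms of the forest that fix every root. For $\gamma\in G$, set $\epsilon_v(\gamma)=1$ if $\gamma$ sends the left child of $v$ to the right child of $\gamma v$, and $\epsilon_v(\gamma)=0$ otherwise. These bits can be chosen freely and determine $\gamma$, so $|G|=2^{|V|}$. The group acts on $P$ by

$$
(\gamma\theta)_{\gamma v}=\theta_v+\tfrac12\epsilon_v(\gamma).
$$

A family of maps $h_i$ on $P$, indexed by the leaves, is *equivariant* if $h_{\gamma i}(\gamma\theta)=h_i(\theta)$ for all $\gamma$, $i$ and $\theta$.

**Lemma 3 (Borsuk–Ulam lemma for forests; cf. [9], [10]).** For every continuous equivariant family $h_i:P\to\mathbb R$, there is $\theta\in P$ such that $i\mapsto h_i(\theta)$ is constant on the leaves of each tree.

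*Proof.* The case $k=1$ is trivial, so let $k\ge2$. The action on $P$ is free. Indeed, for $\gamma\ne\mathrm{id}$, take a node $v$ of least depth with $\epsilon_v(\gamma)=1$. Then $\gamma v=v$, and $\gamma$ shifts $\theta_v$ by $\frac12$.

Let $G$ act on $\mathbb R^V$ by $(\gamma a)_{\gamma v}=(-1)^{\epsilon_v(\gamma)}a_v$. Maps $P\to\mathbb R^V$ that commute with $G$ are sections of a vector bundle of rank $|V|$ over the closed $|V|$-dimensional manifold $P/G$.

One such map is $\theta\mapsto(\cos2\pi\theta_v)_v$. It has $2^{|V|}$ nondegenerate zeros, which form one orbit. The corresponding section has exactly one zero, and that zero is transverse. Thus the top Stiefel–Whitney class is nonzero, and every continuous section vanishes somewhere [15].

Define $a_v(\theta)$ as the sum of $h_i(\theta)$ over the leaves of the left subtree of $v$, minus the sum over the right subtree. This map commutes with $G$, so it has a zero. At that zero, induction from the leaves upward shows that $h$ is constant on every subtree. ∎

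## III. Model and Problem Statement

We use the kinematic model of [1], normalized to unit volume and unit mass:

$$
\dot x_i=\frac1N\sum_{j=1}^Nf(x_i-x_j)+W(x_i,t)+u_i,\qquad x_i\in\Omega. \tag{3}
$$

The interaction $f$ and the perturbation $W$ are uniformly Lipschitz in space, $W$ is measurable in time, and $\sup|f|+\sup|W|\le\bar W$. The initial configuration $X=(x_1,\dots,x_N)$ belongs to the nonempty compact set

$$
\mathcal C_{N,r}=\{X\in\Omega^N:\ |x_i-x_j|\ge r\ \text{ for } i\ne j\},\qquad 0<r\le\tfrac12N^{-1/d}.
$$

Separation is required only initially. Notice that $r\le N^{-1/d}\le\lambda$.

**Definition 2 (Regular controller).** A controller is *regular* if, for each $t$, the closed-loop positions are given by a continuous map $\Phi_t:\mathcal C_{N,r}\to\Omega^N$ that commutes with relabeling the agents.

Every Lipschitz feedback that treats the agents alike is regular. This includes laws built, as in [1], from a smooth positive density estimate. The feedback may be centralized and time-varying, may know $f$ and $W$, and may have internal states initialized identically across agents.

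### A. Problem statement

Fix a probability density $\rho^{\mathrm d}$ on $\Omega$ with $\rho^{\mathrm d}\le\Lambda$, where necessarily $\Lambda\ge1$. The error of a configuration is

$$
E(X)=\mathcal W_1\Big(\frac1N\sum_i\delta_{x_i},\ \rho^{\mathrm d}\Big).
$$

We seek the order of

$$
\mathcal E^*(N,r)=\inf_{\text{regular controllers},\ T\ge0}\ \ \sup_{X\in\mathcal C_{N,r}}E(\Phi_T(X)).
$$

Apply (2) with $A=\{x_1,\dots,x_N\}$ and $\Lambda N(2\epsilon)^d=\frac12$. This gives the familiar finite-size bound

$$
E(X)\ge\frac{N^{-1/d}}{8\Lambda}\qquad\text{for every }X\in\Omega^N. \tag{4}
$$

## IV. High-dimensional Obstruction

Throughout this section, $d\ge2$. We divide the swarm into groups and let each group run through a family of initial positions to which Lemma 3 applies. For one choice of these positions, every group ends on a single level set of a function that we are free to choose. The size of the groups is limited by the room that each family occupies.

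### A. Exchanging agents at fixed separation

The usual family, in which two rigid clusters orbit each other recursively, has diameter of order at least $k$. We let the clusters bend and circulate on a belt, so that only one dimension doubles at each step.

**Lemma 4 (Belt configurations).** For one tree with $k=2^n$ leaves, there is a continuous equivariant family $z_i:P\to\mathbb R^d$ with $|z_i-z_j|\ge1$ for $i\neq j$. All its points lie in a fixed cube of side $16d\,k^{1/(d-1)}$, at distance at least $\frac12$ from the boundary.

*Proof.* Consider a box $B=[0,w_1]\times\dots\times[0,w_{d-1}]\times[0,L]$ and an axis $a\le d-1$. In a plane with coordinates $(u,z)$, let $\varrho$ be the distance to the slit $\{0\}\times[0,L]$. Off the slit, define a coordinate $s\in\mathbb R/(2L+2)\mathbb Z$ by

$$
s(u,z)=\begin{cases}
z,&u>0,\ 0\le z\le L,\\
L+\frac1\pi\arg(u,z-L),&z\ge L,\\
2L+1-z,&u<0,\ 0\le z\le L,\\
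2L+1+\frac1\pi\arg(-u,-z),&z\le0,
\end{cases}
$$

with $\arg\in[0,\pi]$. The level sets of $\varrho$ are rectangles, and $s$ runs once around each of them. Hence $(\varrho,s)$ is a homeomorphism onto $(0,\infty)\times\mathbb R/(2L+2)\mathbb Z$. Call its inverse $\Xi$.

The function $\varrho$ is 1-Lipschitz. Where $\varrho\ge1$, each formula gives $|s_u|+|s_z|\le\max\{1,\sqrt2/\pi\}=1$. If two points have $\varrho\ge2$ and are at distance less than 1, the segment between them stays in $\{\varrho\ge1\}$. Therefore such points satisfy

$$
|\varrho-\varrho'|<1,\qquad \operatorname{dist}(s,s')<1. \tag{5}
$$

For $\theta\in\mathbb R/\mathbb Z$ and $x\in B$, let $R_\theta(x)$ be obtained by replacing the coordinates $(x_a,x_d)$ with

$$
\Xi\big(x_a+2,\ x_d+(2L+2)\theta\big).
$$

These maps have two properties.

1. If $|x-x'|\ge1$, then $|R_\theta x-R_\theta x'|\ge1$. Indeed, the circular distance between the two values of $s$ is $|x_d-x_d'|$, because this number is at most $L$. If the images were at distance less than 1, (5) would give $|x-x'|<1$.
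2. For all $x,x'\in B$, $|R_\theta x-R_{\theta+1/2}x'|\ge1$. Here the values of $s$ differ by a number in $[1,2L+1]$, so (5) fails.

After a translation independent of $\theta$, which we include in $R_\theta$, all images lie in a box of the same form with

$$
w_a'=2w_a+4,\qquad L'=L+w_a',
$$

and with the other sides unchanged.

Start from $B=\{0\}$ and repeat this step $n$ times, cycling through $a=1,\dots,d-1$. Denote the maps by $R^1,\dots,R^n$. Let leaf $i$ have ancestors $v_1,\dots,v_n$, listed upward. Set $\beta_j=0$ if $i$ lies in the left subtree of $v_j$, and $\beta_j=\frac12$ otherwise. Define

$$
z_i(\theta)=R^n_{\theta_{v_n}+\beta_n}\circ\dots\circ R^1_{\theta_{v_1}+\beta_1}(0).
$$

An automorphism shifts $\theta_{v_j}$ and $\beta_j$ by the same amount, either $0$ or $\frac12$. Their sum is unchanged modulo 1, which proves equivariance. Two leaves are separated at their lowest common ancestor by property 2, and they remain separated by property 1.

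An axis used $j$ times has width $4(2^j-1)$. Each axis is used at most $J=\lceil n/(d-1)\rceil$ times, and $2^J\le2k^{1/(d-1)}$. All sides, including $L$, are therefore at most $8(d-1)2^J\le16(d-1)k^{1/(d-1)}$. The stated cube leaves the required margin. ∎

*Remark.* The exponent is optimal. Applying Lemma 3 to the first coordinates puts all $k$ points on one hyperplane, which requires a cube of side of order $k^{1/(d-1)}$.

### B. From groups to density errors

Set

$$
p=\lceil2\Lambda+2\rceil,\qquad c_0=(32dp)^{1-d},\qquad c_1=\frac1{576\,d\Lambda^2}.
$$

Fix $\eta\in[N^{-1/d},\frac12]$. Let $k$ be the largest power of two not exceeding $N\eta^d$, and let $m=\lfloor N/k\rfloor$. Then

$$
\tfrac12\eta^{-d}\le m\le2\eta^{-d}. \tag{6}
$$

Divide $mk$ of the agents into $m$ groups of size $k$. The remaining *spare* agents have total mass less than $k/N\le\eta^d\le\frac14$.

**Lemma 5.** The following statements hold.

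(a) There are $m+1$ cubes with disjoint interiors and sides in $[\eta/(2p),\frac18]$ such that $E(X)\le(2^d+2)\eta$ whenever the $j$-th group lies in the $j$-th cube for every $j\le m$.

(b) There is a cubic mesh of $\Omega$, with a closed concentric cube (the *core*) in the interior of each cell, such that $E(X)\ge c_1\eta$ whenever each group meets at most one core.

*Proof.* (a) Let $q=\lceil1/\eta\rceil\le2/\eta$. List the cells $Q_1,\dots,Q_{q^d}$ of the mesh of side $1/q$ so that consecutive cells are adjacent. Let $S_j$ be the desired mass of the first $j$ cells, and assign

$$
m_j=\lfloor mS_j\rfloor-\lfloor mS_{j-1}\rfloor\le m\Lambda q^{-d}+1\le2\Lambda+1
$$

groups to $Q_j$. Dividing each cell into $p^d$ equal cubes provides one cube for each group and leaves one for the spare agents.

Removing the spare agents and renormalizing costs at most $\eta$ in $\mathcal W_1$. Moving both measures to the cell centers costs at most $\eta$ in total. The cumulative masses along the list then differ by at most $1/m$. Transport along the list costs at most $q^{d-1}/m\le2^d\eta$, by (6).

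(b) Take the mesh of side $h=1/\lceil8\Lambda/\eta\rceil\ge\eta/(9\Lambda)$, and put $\epsilon=h/(16d\Lambda)$. The core of a cell consists of its points at distance at least $\epsilon$ from its boundary.

Let $A$ be the complement of the union of the cores that no group meets. All grouped agents lie in $A$, so its empirical mass is at least $\frac34$. The set $A^\epsilon$ is covered by at most $m$ cells and the $2\epsilon$-neighborhood of the mesh faces. Thus

$$
\int_{A^\epsilon}\rho^{\mathrm d}\,\mathrm dx\le\Lambda\Big(mh^d+\frac{4d\epsilon}h\Big)\le\frac14+\frac14. \tag{7}
$$

By (2), $E(X)\ge\epsilon/4\ge c_1\eta$. ∎

**Theorem 1 (Resolution limit).** *Let $d\ge2$ and $\rho^{\mathrm d}\le\Lambda$. Fix any regular controller and any $T\ge0$. For every $\eta$ with $N^{-1/d}\le\eta\le c_0\min\{1,\lambda\}$, there is $X\in\mathcal C_{N,r}$ such that*

$$
E(X)\le(2^d+2)\eta,\qquad E(\Phi_T(X))\ge c_1\eta. \tag{8}
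$$

*Whether or not this range of $\eta$ is empty,*

$$
\sup_{X\in\mathcal C_{N,r}}E(\Phi_T(X))\ge c_0c_1\min\{1,\lambda\}. \tag{9}
$$

*Proof.* Scale the family of Lemma 4 by $r$. Since $k\le N\eta^d$, its cube has side

$$
16d\,k^{1/(d-1)}r\le16d\,\eta\,(\eta/\lambda)^{1/(d-1)}\le\frac\eta{2p}.
$$

Place one copy, with its own angles, in each of the first $m$ cubes of Lemma 5(a). In the last cube, put the spare agents at distinct points of one fixed belt configuration.

We obtain a continuous equivariant family $X(\theta)$ on the parameter space of a forest with $m$ trees. The margins in Lemma 4 separate agents in different cubes by at least $r$. Hence $X(\theta)\in\mathcal C_{N,r}$, and the first inequality in (8) holds for every $\theta$.

The cores of Lemma 5(b) are disjoint closed sets. Choose a continuous $g:\Omega\to\mathbb R$ equal to $j$ on the $j$-th core. For each grouped agent, define

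$$
h_i(\theta)=g\big([\Phi_T(X(\theta))]_i\big).
$$

Regularity makes this family continuous and equivariant. By Lemma 3, there is $\theta$ at which all members of each group have the same value of $g$. Each group then meets at most one core at time $T$, and Lemma 5(b) gives (8).

For (9), take $\eta=c_0\min\{1,\lambda\}$ if this is at least $N^{-1/d}$. Otherwise, use (4). ∎

The configuration in Theorem 1 may depend on $T$. This already excludes uniform convergence estimates. Under a stability assumption, one trajectory fails for all time.

**Corollary 1 (Limits on local stabilization).** *Let the controller and $\eta$ be as in Theorem 1. Consider the trajectories starting in $\mathcal C_{N,r}$ with error at most $(2^d+2)\eta$.*

*(i) If they all satisfy $E(\Phi_t(X))\le\beta(t)+\varepsilon$ with $\beta(t)\to0$, then $\varepsilon\ge c_1\eta$.*

*(ii) Suppose that each of them, once its error is below $\varepsilon$, keeps its error below $c_1\eta$. Then one of them has error at least $\varepsilon$ for all $t\ge0$.*

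*Proof.* For (i), let $T\to\infty$ in (8). For (ii), the trajectory supplied for time $T$ must have error at least $\varepsilon$ throughout $[0,T]$. Take a limit point of its initial configuration as $T\to\infty$, and use the continuity of each $\Phi_t$. ∎

*Remark.* The obstruction is also visible in the $L^2$ error used in [1]. Let $\hat\rho$ be a density estimate of the final configuration in (8), built from a probability kernel with support radius less than $4c_1\eta$. It gives mass at least $\frac34$ to $A^\epsilon$. By (7), $\|\hat\rho-\rho^{\mathrm d}\|_2\ge\|\hat\rho-\rho^{\mathrm d}\|_1\ge\frac12$. In a dilute swarm, this covers bandwidths far above $N^{-1/d}$.

## V. Robustness to limited sensing

We now attain the lower bound without global sensing. The agents first gather, using only their own positions. They then take one local measurement and move to barycenters, as in [5].

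**Theorem 2 (Optimal accuracy with limited sensing and perturbations).** *Let $d\ge1$ and $\Delta>0$. There is a regular controller for (3), with $|u_i|\le1+\bar W$, such that*

$$
E(\Phi_t(X))\le C_d\lambda\qquad\text{for all }X\in\mathcal C_{N,r},\ t\ge2.
$$

*Each agent uses a common clock, memory, its own position, and one measurement of the positions within distance $\Delta$. The controller depends on $\rho^{\mathrm d}$, $N$, $r$, $\Delta$ and $\bar W$, but not otherwise on $f$ or $W$.*

*Proof.* If $\lambda>1/(6d)$, take $u_i=0$ and use $E\le\frac12$. Assume from now on that $r\le\lambda\le1/(6d)$, and set $\sigma=\min\{\Delta,\frac12\}$.

*Tracking.* Each agent follows a reference $\xi_i$ by applying

$$
u_i=\dot\xi_i-K_{\mathrm p}\,\tau(x_i-\xi_i),\qquad K_{\mathrm p}>\frac{4\bar W}{\sigma r}.
$$

Here $\tau$ acts coordinatewise and is a periodic Lipschitz function equal to the identity on $[-\frac14,\frac14]$. If the reference starts at the agent's position, then

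$$
|x_i-\xi_i|\le\bar W/K_{\mathrm p}\le\sigma r/4. \tag{10}
$$

The references below have speed at most 1, which gives the bound on $u_i$.

*Gathering, $0\le t\le1$.* Let $\psi(z)=\sigma z$ for $|z|\le\frac12-r$. Interpolate linearly to $\psi(\pm\frac12)=\pm\frac12$, and extend by $\psi(z+1)=\psi(z)+1$. Applying $\psi$ coordinatewise, set

$$
\xi_i(t)=x_i(0)+t\,[\psi(x_i(0))-x_i(0)].
$$

This is well defined on $\Omega$, since $\psi(z)-z$ is periodic. Because $\psi'\ge\sigma$, (10) shows that the positions $y_i=x_i(1)$, represented in $D$, are $\sigma r/2$-separated.

Call agent $i$ *interior* if $|x_i(0)|\le\frac12-r$. The open cubes of side $r$ centered at the other initial positions are disjoint and lie in a set of volume at most $3dr$. There are therefore at most $3d\lambda N\le N/2$ such agents. Interior agents satisfy $|y_i/\sigma|\le\frac12-\frac34r$.

*Measurement, $t=1$.* Choose a continuous $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $|z|\le\frac12-\frac r2$ and vanishes for $|z|\ge\frac12$. Put

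$$
w_i=\chi(y_i/\sigma),\qquad S=\sum_iw_i\in[N/2,N].
$$

All agents with $w_i>0$ lie in $\sigma D$, so they sense one another. For these agents, let $Q_i$ be the open cube of side $r/2$ centered at $y_i/\sigma$. These cubes are disjoint. Each such agent computes the same density

$$
\rho_0=\frac1S\sum_iw_i\,(r/2)^{-d}\,\mathbf 1_{Q_i}.
$$

It then computes the map $\nabla\varphi$ of Lemma 1 from $\rho_0$ to $\rho^{\mathrm d}$, viewed on $D$, and the mean $b_i\in D$ of $\nabla\varphi$ on $Q_i$.

*Deployment, $t\ge1$.* Reset the reference to

$$
\xi_i(t)=y_i+\min\{t-1,1\}\,w_i(b_i-y_i),
$$

with zero displacement when $w_i=0$.

Let $\nu=S^{-1}\sum_iw_i\delta_{b_i}$. Coupling $b_i$ with $\nabla\varphi(z)$ for $z\in Q_i$ and using Lemma 2, we obtain

$$
\mathcal W_1(\nu,\rho^{\mathrm d})\le\frac{C_d\,r^{1-d}}S\le C_d\lambda. \tag{11}
$$

For $t\ge2$, both $\nu$ and the empirical measure of the references dominate $N^{-1}\sum_{i\text{ interior}}\delta_{b_i}$. Their distance is thus at most $3d\lambda$. By (10), tracking adds at most $\lambda$. This proves the error bound.

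*Regularity.* The construction treats all agents alike. By continuous dependence for (3), it remains to show that $w_i(b_i-y_i)$ is continuous in the measured positions.

Along a convergent sequence of measurements, the densities $\rho_0$ converge in $L^1$. Normalize the potentials by $\varphi(0)=0$. They are convex and uniformly Lipschitz, so every subsequence has a further subsequence that converges locally uniformly, with gradients converging almost everywhere. The limiting gradient pushes the limiting density to $\rho^{\mathrm d}$. By uniqueness in Lemma 1 and dominated convergence, $b_i$ converges to the correct value whenever the limit of $w_i$ is positive. If that limit is zero, the displacement tends to zero because $b_i\in D$. ∎

Combining Theorems 1 and 2, with (4) for $d=1$, proves (1).

**Corollary 2 (Mean free path law).** *For $d\ge1$, $\rho^{\mathrm d}\le\Lambda$ and $0<r\le\frac12N^{-1/d}$, there is $c(d,\Lambda)>0$ such that*

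$$
c(d,\Lambda)\min\Big\{1,\frac1{Nr^{d-1}}\Big\}\le\mathcal E^*(N,r)\le C_d\min\Big\{1,\frac1{Nr^{d-1}}\Big\}.
$$

*The same bounds hold if sensing of other agents is restricted to any radius $\Delta>0$.*

## VI. Structural Perturbations

Definition 2 requires continuity and identical agents. We relax each requirement in turn.

### A. Discontinuous feedback

As with Brockett's condition [16], the obstruction survives discontinuous feedback when solutions are understood in the sense of Filippov [17].

**Theorem 3 (Resolution limit for discontinuous feedback).** *Let $d\ge2$ and $\rho^{\mathrm d}\le\Lambda$. Suppose that the closed loop is $\dot X=F(t,X)$, where $F$ is bounded and Borel on $[0,\infty)\times\Omega^N$ and commutes with relabeling. For every $T$ and every $\eta$ as in Theorem 1, some Filippov solution starting in $\mathcal C_{N,r}$ satisfies (8). Bound (9) also holds, with the supremum taken over Filippov solutions.*

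*Proof.* Convolve $F$ in $X$ with a smooth, permutation-invariant probability kernel of radius $1/n$. The resulting fields are uniformly bounded and Lipschitz in $X$, so their flows are regular. Theorem 1 supplies a trajectory $X_n$ for each of them.

A subsequence converges uniformly on $[0,T]$ to a Lipschitz curve $X$, with derivatives converging weakly. The inequalities for $E$ pass to the limit.

Fix $\delta>0$. For large $n$ and almost every $t$, $\dot X_n(t)$ belongs to the closed convex hull of the essential values of $F(t,\cdot)$ on the $\delta$-ball about $X(t)$. This convex constraint is preserved under weak limits. Letting $\delta\to0$ along a sequence shows that $X$ is a Filippov solution. ∎

For autonomous $F$, Filippov solutions are uniform limits of trajectories with vanishing measurement errors [18]. Thus a bounded static feedback that treats the agents alike cannot beat (9) in a way that tolerates small measurement errors.

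### B. Distinguishable agents

Individual identifiers remove the symmetry used above. In the plane, however, collision avoidance restores the same limit.

Call a motion *collision-free* if $(t,X)\mapsto\Phi_t(X)$ is continuous on $[0,T]\times\mathcal C_{N,r}$, $\Phi_0$ is the identity, and no two agents ever occupy the same point. Different agents may use different laws.

**Theorem 4 (Resolution limit with identifiers).** *Let $d\ge2$ and $\rho^{\mathrm d}\le\Lambda$. Every collision-free motion satisfies*

$$
\sup_{X\in\mathcal C_{N,r}}E(\Phi_T(X))\ge\frac{c_1}{2p\sqrt d}\,\min\big\{1,(Nr)^{-1/(d-1)}\big\}.
$$

*With unlimited sensing and $f=W=0$, some collision-free motion has worst-case error at most $C_d\min\{1,\lambda\}$. The two bounds have the same order when $d=2$.*

*Proof.* Let $\eta=(2p\sqrt d)^{-1}\min\{1,(Nr)^{-1/(d-1)}\}$. By (4), we may assume $\eta\ge N^{-1/d}$. Form the groups of Section IV-B. If $k=1$, Lemma 5(b) applies directly, so assume $k\ge2$.

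We use nested-ball configurations, familiar from the topology of hard spheres [19], [20]. For Euclidean unit vectors $v_2,\dots,v_k$, and with $v_1=0$, set

$$
z_j=\frac{\sqrt d\,r}2\Big[(j-1)v_j-\sum_{l>j}v_l\Big],\qquad j=1,\dots,k.
$$

For $i<j$,

$$
(z_j-z_i)\cdot v_j\ge\frac{\sqrt d\,r}2\,\big[j-(i-1)-(j-i-1)\big]=\sqrt d\,r. \tag{12}
$$

The points are therefore $r$-separated. With margin $r/2$, they fit in a cube of side $\sqrt d\,kr\le\eta/(2p)$. Placing the groups and spare agents as in Theorem 1 gives a family in $\mathcal C_{N,r}$ parametrized by $M=(S^{d-1})^{m(k-1)}$.

Choose an interior point in each core so that the chosen points have distinct first coordinates. By an isotopy of $\Omega$ that fixes the mesh faces, shrink each core toward its point until the projections of the cores on the first axis are disjoint. Follow the controlled motion by this isotopy, and lift all paths to $\mathbb R^d$.

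Within each group, record the unit vectors from agent 1 to agents $2,\dots,k$. Since no collision occurs, this defines a homotopy of maps $M\to M$. By (12), the initial map is homotopic to the identity through normalized linear interpolation. The final map has degree one and is therefore onto.

Choose a parameter at which all final vectors equal the last coordinate vector. Each group then has a common first coordinate, so it meets at most one shrunken core. Undoing the isotopy and applying Lemma 5(b) proves the lower bound.

For the upper bound, let $\rho_0$ be uniform on the union of the cubes $x_i+rD$ in $\Omega$. Let $\varphi$ be the periodic potential of Lemma 1, and let $b(x)$ be the mean of $\nabla\varphi$ on $x+rD$. The map $b$ is monotone and $b(x)-x$ is periodic. Hence $x\mapsto(1-t)x+t\,b(x)$ is injective on $\Omega$ for $0\le t<1$.

Move the agents by these maps and stop at $t=1-\min\{1,\lambda\}$. Lemma 2 bounds the error at $t=1$ as in (11), and stopping early adds at most $\lambda/2$. Continuity in $X$ follows from the compactness and uniqueness argument in Theorem 2. ∎

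## VII. Conclusions

For identical deterministic agents with a continuous closed loop, the best worst-case 1-Wasserstein accuracy is the mean free path, capped at the size of the domain. On a ring this is the ordinary finite-size error. In higher dimensions it can remain of order one for arbitrarily large swarms, even when the continuum model is globally stable. More sensing, memory or gain cannot lower its order.

These results concern worst-case initial positions, and the constants are not optimized. They do not estimate how likely a bad start is, and they do not exclude better performance from randomized controllers or discrete switching logic. The controller of Theorem 2 uses a clock and memory, and it brings agents closer than their initial separation. We have not determined whether static feedback attains the same rate, or whether the lower bound of Theorem 4 is sharp for $d\ge3$.

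## References

[1] G. C. Maffettone, M. di Bernardo, and M. Porfiri, "High-dimensional continuification control of large-scale multi-agent systems under limited sensing and perturbations," arXiv:2403.17191, 2024.

[2] D. Nikitin, C. Canudas-de-Wit, and P. Frasca, "A continuation method for large-scale modeling and control: From ODEs to PDE, a round trip," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[3] G. C. Maffettone, A. Boldini, M. di Bernardo, and M. Porfiri, "Continuification control of large-scale multiagent systems in a ring," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[4] M. Rosenzweig, D. Slepčev, and L. Wang, "Wasserstein gradient flows of Maximum Mean Discrepancy with energy kernels," arXiv:2608.01182.

[5] Q. Mérigot, F. Santambrogio, and C. Sarrazin, "Non-asymptotic convergence bounds for Wasserstein approximation using point clouds," *Adv. Neural Inf. Process. Syst.*, vol. 34, 2021.

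[6] D. Kalise, L. M. Moschen, and G. A. Pavliotis, "Mean-field feedback control on N-agent swarms: long-time local stabilization guarantees," arXiv:2612.45336.

[7] M. Emerick, S. P. Chhatoi, and B. Bamieh, "On distributed control of continuum swarms: Local controllers as differential operators," arXiv:2604.25187.

[8] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[9] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

[10] Y. Memarian, "On Gromov's waist of the sphere theorem," *J. Topol. Anal.*, vol. 3, 2011.

[11] R. Karasev, A. Hubard, and B. Aronov, "Convex equipartitions: the spicy chicken theorem," *Geom. Dedicata*, vol. 170, 2014.

[12] L. Guth, "Minimax problems related to cup powers and Steenrod squares," *Geom. Funct. Anal.*, vol. 18, 2009.

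[13] C. Villani, *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[14] D. Cordero-Erausquin, "Sur le transport de mesures périodiques," *C. R. Acad. Sci. Paris Sér. I*, vol. 329, 1999.

[15] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*. Princeton University Press, 1974.

[16] E. P. Ryan, "On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback," *SIAM J. Control Optim.*, vol. 32, 1994.

[17] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[18] O. Hájek, "Discontinuous differential equations, I," *J. Differential Equations*, vol. 32, 1979.

[19] Y. Baryshnikov, P. Bubenik, and M. Kahle, "Min-type Morse theory for configuration spaces of hard spheres," *Int. Math. Res. Not.*, 2014.

[20] H. Alpert, "Restricting cohomology classes to disk and segment configuration spaces," *Topology Appl.*, vol. 230, 2017.
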